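\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand*{\R}{\mathbb R}
\newcommand*{\wx}{\widehat x}
\newcommand*{\wu}{\widehat u}
\newcommand*{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[A criterion for local controllability]{A criterion for local controllability of
analytic systems on a fixed time interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{center}
{\sc Abstract}
\end{center}
\medskip

We consider an analytic control system with an open connected control set on a fixed time
interval. We prove that it is locally controllable along a process, by controls uniformly
close to the given one, if and only if this process is a limit of processes with the same
end-points whose linear approximations are completely controllable. Consequently, such
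controllability is always stable, follows from approximate controllability and, when it holds
with a H\"older estimate, is determined by a finite jet. If only the trajectories are required
to be close, the criterion persists for systems linear in an unconstrained control under a
constant rank condition, but fails for some polynomial systems.

Bibliography: 17 titles.

\section*{Introduction}

A process of a control system is called normal if the linear approximation along it is
completely controllable. Normality implies local controllability. For abnormal processes
Avakov and Magaril-Il'yaev \cite{AM1} found sufficient conditions of the second order. Their
proof shows more than controllability: the covering of a neighbourhood of the end-point
survives small perturbations, and this is what allows them to pass from a convexified system
to the original one. It is natural to ask whether local controllability is always of this
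stable kind, and what condition is both necessary and sufficient for it.

We answer these questions for analytic systems with an open connected control set, when the
time interval and the end-points are fixed and controls are compared in the uniform norm.
\emph{Local controllability holds along a process if and only if there are normal processes
with the same end-points arbitrarily close to it.} The reference control may be any measurable
function with values in a compact part of the control set, and the order of abnormality is
arbitrary. Thus Coron's return method \cite{C}, which consists in applying the linear test to a
nearby process, detects every case of such controllability, with no loss of time. The analogous
assertion for analytic mappings is false, as the mapping $z\mapsto z^2$ of the complex plane
shows.

There are three sections. The first contains the main technical result: under a rank
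condition, it suffices to hit one small test ball, specified in advance, in order to reach the
terminal point normally. In the second we derive the criterion and its corollaries, and then
comment on earlier work. The third deals with the notion of controllability in which only the
trajectories have to be close. There we treat convexified systems and systems linear in the
control, and give examples that mark the limits of the criterion. One of them is a polynomial
system that is not locally controllable in this sense from a fixed initial point, although its
convexification is.

\section{Variations at the terminal point}

Let $U$ be a connected open subset of $\R^r$ and let $\varphi\colon\R\times\R^n\times
U\to\R^n$ be of class $C^\infty$. Consider the system
\begin{equation}\label{sys}
\dot x=\varphi(t,x,u),\qquad u(t)\in U.
\end{equation}
A \emph{control} is a measurable function whose values lie in a compact subset of $U$. A
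\emph{process} is a pair $(x(\cdot),u(\cdot))$ consisting of a control and a corresponding
solution on a closed interval. The norm of a function of time is the $L_\infty$-norm, and
`analytic' means real-analytic. A process is \emph{normal} if the relations
\begin{equation}\label{adj}
-\dot p=p\,\varphi_x(t,x(t),u(t)),\qquad p(t)\,\varphi_u(t,x(t),u(t))=0\quad\text{for a.a. }t
\end{equation}
imply $p=0$. Equivalently, when one end of the trajectory is held fixed, the derivative of the
other end with respect to the control is surjective. A process that is normal on a subinterval
is normal.

By a \emph{perturbation} of $\varphi$ we mean a mapping $\widetilde\varphi(t,x,u)$ that is
measurable in $t$ and is locally bounded and locally Lipschitz in $(x,u)$, uniformly on
bounded intervals of time.

Fix a control $\wu(\cdot)$ on $[t_0,t_1]$ and a point $x_1\in\R^n$. Put $z_1=(t_1,x_1)$ and
let $X_u=\partial_t+\varphi(t,x,u)\partial_x$, $u\in U$.

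\medskip
{\bf Basic Assumptions}:
\begin{itemize}
\item[1)] The values at $z_1$ of $\varphi$ and of all its derivatives with respect to $(t,x)$
are analytic functions of $u\in U$.
\item[2)] The fields $X_u$, $u\in U$, and their iterated Lie brackets span $\R^{n+1}$
at~$z_1$.
\end{itemize}

The first assumption holds, for example, if $\varphi$ is analytic or is polynomial in $u$. The
second will be called the \emph{rank condition}.

\begin{theorem}\label{T1}
Under the Basic Assumptions there exist $N\in\mathbb N$ and $\ep_0>0$ such that, whenever
$0<\ep\le\ep_0$ and $0<\tau\le\ep^N$, there is a point $y=y(\ep,\tau)$, $|y-x_1|\le N\tau$,
with the following property. If $(x(\cdot),u(\cdot))$ is any process on $I=[t_1-\tau,t_1]$ for
which
\begin{equation}\label{hit}
\|u-\wu\|_{L_\infty(I)}\le\ep^N,\qquad |x(t_1)-y|\le\tau^N,
\end{equation}
then:
\begin{itemize}
\item[(i)] some normal process on $I$ whose control is within $\ep$ of $\wu$ joins
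$x(t_1-\tau)$ to $x_1$;
\item[(ii)] if a perturbation satisfies $|\widetilde\varphi-\varphi|\le\tau^N$ for a.a.\ $t\in
I$, $|x-x_1|\le\ep$ and $|u-\wu(t)|\le\ep$, then the perturbed system can be steered on $I$
from any point within $\tau^N$ of $x(t_1-\tau)$ to any point within $\tau^N$ of $x_1$ by a
control within $\ep$ of $\wu$.
\end{itemize}
\end{theorem}

The essential feature is that $y$ does not depend on the process. Only the values of $\varphi$
for $(t,x)$ near $z_1$ will be used.

The proof rests on three propositions. We also need Krener's theorem (\cite{K}; see
\cite[Ch.~8]{AS}): if a family of smooth fields on $\R^{n+1}$ has full Lie rank at $z$, then
for every $\delta>0$ there are fields $Z_0,\dots,Z_n$ of the family and a point of
$(0,\delta)^{n+1}$ at which the mapping
$(s_0,\dots,s_n)\mapsto e^{s_nZ_n}\circ\dots\circ e^{s_0Z_0}(z)$ has rank $n+1$. It has the
following consequence.

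\smallskip
(K) \emph{If $\varphi$ is affine in $u\in\R^r$ and the rank condition holds at $z$, then on
every sufficiently short interval there is a normal process with $|u(t)|\le1$ starting at $z$,
and likewise one ending at $z$.}
\smallskip

Indeed, for the control given by Krener's theorem, the derivatives of the end-point with
respect to the $n$ switching times span $\R^n$. A solution of \eqref{adj} annihilates the jump
of the velocity at each switching time, and hence all these derivatives. So the process is
normal. It remains to prolong it and, for the second assertion, to reverse time.

The first proposition is a form of the well-known nilpotent approximation (see \cite{BS},
\cite{Be}). We give the proof because our family of fields is infinite and $t$ has to remain a
coordinate.

\begin{proposition}\label{P1}
Under the Basic Assumptions there are smooth coordinates $(t-t_1,\xi_1,\dots,\xi_n)$ centred
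at $z_1$ and integers $1\le w_1\le\dots\le w_n$ with the following properties. The
substitution
\begin{equation}\label{scale}
t=t_1+\tau\sigma,\qquad \xi_i=\tau^{w_i}\eta_i
\end{equation}
takes \eqref{sys} to $\eta'=f^\tau(\sigma,\eta,u)$, where $f^\tau$ is smooth in all the
variables, including $\tau$, up to $\tau=0$. The component $f^0_i$ is a polynomial of degree
less than $w_i$ in $\sigma$ and those $\eta_l$ for which $w_l<w_i$, with coefficients analytic
in~$u$. The system $\eta'=f^0(\sigma,\eta,u)$ satisfies the rank condition at the origin.
\end{proposition}

\begin{proof}
Let $\mathcal L_k$ be the real linear span of the brackets of length at most $k$ of the fields
$X_u$. Choose $Y_i\in\mathcal L_{w_i}$, $0\le i\le n$, so that for each $k$ the vectors
$Y_i(z_1)$ with $w_i\le k$ form a basis of $\mathcal L_k(z_1)$. We take for $Y_0$ one of the
$X_u$, with $w_0=1$. Every field in $\mathcal L_k$ has a constant $t$-component, so by
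subtracting multiples of $Y_0$ we make it zero for $Y_1,\dots,Y_n$. The mapping
$$
(\xi_0,\dots,\xi_n)\mapsto e^{\xi_nY_n}\circ\dots\circ e^{\xi_0Y_0}(z_1)
$$
defines coordinates in which $\xi_0=t-t_1$ and
$\partial^\gamma h(0)=Y_0^{\gamma_0}\cdots Y_n^{\gamma_n}h(z_1)$ for every smooth
function~$h$. Call $\sum w_i\gamma_i$ the weight of the multi-index $\gamma$.

We claim that if $Z_l\in\mathcal L_{k_l}$ and $k_1+\dots+k_j\le k$, then the functional
$h\mapsto Z_1\cdots Z_jh(z_1)$ is a linear combination of derivatives at $0$ of weight at most
$k$. Use induction on $j$. Interchanging two adjacent factors adds a shorter product of the
same kind, so the factors may be permuted. Write each $Z_l$ as a linear combination of the
$Y_i$ with $w_i\le k_l$ plus a field of $\mathcal L_{k_l}$ vanishing at $z_1$, and expand. A
product containing a vanishing field gives zero once that field is moved to the far left. The
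other products can be put in the order $Y_0^{\gamma_0}\cdots Y_n^{\gamma_n}$. This proves the
claim.

By the claim, $\partial^\gamma(X_u\xi_i)(0)=0$ when the weight of $\gamma$ is less than
$w_i-1$. Hence $f_i^\tau=\tau^{1-w_i}X_u\xi_i$ is smooth up to $\tau=0$, and $f_i^0$ is the
part of weight $w_i-1$ of the Taylor series of $X_u\xi_i$. Its coefficients are analytic in
$u$ by the first Basic Assumption.

Finally, let $Z$ be a bracket of length $k$ of the $X_u$. The same bracket of the fields
$\partial_\sigma+f^\tau\partial_\eta$ has components $\tau^{k-w_i}(Z\xi_i)(z_1)$ at the
origin, and $(Z\xi_i)(z_1)=0$ for $w_i>k$. At $\tau=0$ we obtain the projection of $Z(z_1)$
onto the coordinates of weight~$k$. By the choice of the $Y_i$, these projections, for all $Z$
and $k$, span $\R^{n+1}$.
\end{proof}

Let $K\subset U$ be a compact set containing the values of $\wu$. Until the end of the section
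$C$ denotes various positive constants depending only on $\varphi$, $z_1$ and $K$, and $\ep$
is small enough in terms of these constants.

\begin{proposition}\label{P2}
There exist $\ell\in\mathbb N$ and points $e_1,\dots,e_q$ of the unit ball of $\R^r$ with the
following property. For each small $\ep$ and each measurable $\overline u\colon[-1,0]\to K$
there are functions $\alpha_j(\sigma,\theta)$, measurable in $\sigma$ and affine in
$\theta\in\R^n$, such that for $|\theta|\le\ep^\ell$
$$
\alpha_j\ge\frac1{2q},\qquad\sum_{j=1}^q\alpha_j=1,\qquad
|\partial_\theta\alpha_j|\le\ep^{-\ell},
$$
and the value $\Psi_0(\theta)=\eta(-1)$ of the solution of
\begin{equation}\label{model}
\eta'=\sum_{j=1}^q\alpha_j(\sigma,\theta)f^0(\sigma,\eta,\overline u(\sigma)+\ep e_j),
\qquad\eta(0)=0,
\end{equation}
satisfies $\|\Psi_0'(0)^{-1}\|\le\ep^{-\ell}$ and $\|\Psi_0''(\theta)\|\le C$.
\end{proposition}

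\begin{proof}
The mappings $f^0(\cdot,\cdot,u)$ lie in a finite-dimensional space. Taking coordinates in
their affine hull, we write
$$
f^0(\sigma,\eta,u)=g_0(\sigma,\eta)+\sum_{l=1}^ma_l(u)g_l(\sigma,\eta),
$$
where $a\colon U\to\R^m$ is analytic and $a(U)$ lies in no affine hyperplane. As $U$ is
connected, the derivatives of $a$ of positive order span $\R^m$ at each point. By compactness,
those of order at most some $\ell_0$ suffice at all points of~$K$.

Choose $e_1=0,e_2,\dots,e_q$ so that no nonzero polynomial of degree at most $\ell_0$ vanishes
at all these points. For $u\in K$ and a unit covector $\lambda$, the Taylor polynomial of
degree $\ell_0$ of the function $e\mapsto\langle\lambda,a(u+\ep e)-a(u)\rangle$ has a
coefficient of modulus at least $\ep^{\ell_0}/C$, while the remainder is $O(\ep^{\ell_0+1})$.
Therefore
$$
\max_j|\langle\lambda,a(u+\ep e_j)-a(u)\rangle|\ge\ep^{\ell_0}/C.
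$$
The pseudo-inverse of the matrix with columns $a(u+\ep e_j)-a(u)$, $j\ge2$, thus provides
linear functionals $\Gamma_j(u)$ on $\R^m$, continuous in $u$, such that, with
$\Gamma_1=-\sum_{j\ge2}\Gamma_j$,
\begin{equation}\label{gam}
\sum_{j=1}^q(\Gamma_j(u)b)\,a(u+\ep e_j)=b\quad(b\in\R^m),\qquad
\|\Gamma_j(u)\|\le C\ep^{-\ell_0}.
\end{equation}

For $\beta\in L_\infty([-1,0],\R^m)$ let $P(\beta)$ be the value at $-1$ of the solution of
$\eta'=g_0+\sum\beta_lg_l$, $\eta(0)=0$. This system is triangular and is solved by successive
integrations. So $P$ is a continuous polynomial mapping, and $P'$, $P''$ are bounded on
bounded sets. The system satisfies the rank condition at the origin. By (K), there are
$\beta_*,b_1,\dots,b_n\in L_\infty$ such that the polynomial
$$
J(\beta)=\det\bigl(P'(\beta)b_1,\dots,P'(\beta)b_n\bigr)
$$
does not vanish at $\beta_*$. Let $d$ be its degree. These objects do not depend on $\ep$
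or~$\overline u$.

Put $c(\sigma)=q^{-1}\sum_ja(\overline u(\sigma)+\ep e_j)$; then $\|c\|\le C$. By Lagrange's
interpolation formula, a polynomial $h$ of one variable of degree at most $d$ satisfies
$|h(1)|\le C\delta^{-d}\max_{[0,\delta]}|h|$ for $0<\delta\le1$. Apply this to
$h(\rho)=J(c+\rho(\beta_*-c))$ and $\delta=\ep^{\ell_0+1}$. We obtain $\beta_0$ with
$$
\|\beta_0-c\|\le C\ep^{\ell_0+1},\qquad |J(\beta_0)|\ge\ep^{(\ell_0+1)d}/C .
$$
Now set $\ell=(\ell_0+1)(d+1)$, $\beta_\theta=\beta_0+\sum\theta_ib_i$ and
$$
\alpha_j(\sigma,\theta)=q^{-1}+\Gamma_j(\overline u(\sigma))
\bigl(\beta_\theta(\sigma)-c(\sigma)\bigr).
$$
The $\alpha_j$ sum to one. By \eqref{gam}, $|\partial_\theta\alpha_j|\le C\ep^{-\ell_0}$,
$\alpha_j=q^{-1}+O(\ep)$ for $|\theta|\le\ep^\ell$, and
$\sum\alpha_ja(\overline u+\ep e_j)=\beta_\theta$. Hence $\Psi_0(\theta)=P(\beta_\theta)$. The
matrix $\Psi_0'(0)$ has bounded entries and determinant $J(\beta_0)$, which gives the
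remaining estimates.
\end{proof}

The last proposition is a smooth variant of Gamkrelidze's approximation lemma \cite{G} and of
Tikhomirov's mix of controls (see \cite{AM1}).

\begin{proposition}\label{P3}
Let $u_1,\dots,u_q$ be controls on a closed interval such that the convex hulls of the sets
$\{u_1(t),\dots,u_q(t)\}$ lie in one compact subset of $U$. Let
$\alpha_j(t,\theta)\ge\alpha_*>0$ be measurable in $t$, affine in $\theta$ on a closed ball
$B$, and sum to one. Suppose that the solutions of
$\dot x=\sum\alpha_j(t,\theta)\varphi(t,x,u_j(t))$ with a given value at one end exist on the
whole interval, and let $\Psi(\theta)$ be the value at the other end. Then $\Psi$ is a limit
in $C^1(B)$ of the corresponding mappings for \eqref{sys} generated by families of controls
$u_\theta$ that are smooth as mappings $B\to L_\infty$ and take values in these convex hulls.
\end{proposition}

\begin{proof}
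Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on
$[1,\infty)$. Take $0<\kappa<\alpha_*$, and put $u_0=u_q$ and
$A_j=\alpha_1+\dots+\alpha_{j-1}$. Define
$$
V(t,s,\theta)=u_0(t)+\sum_{j=1}^q\chi\Bigl(\frac{s-A_j(t,\theta)}\kappa\Bigr)
\bigl(u_j(t)-u_{j-1}(t)\bigr),\qquad0\le s\le1,
$$
and extend $V$ periodically in $s$. It equals $u_j(t)$ on an interval of length
$\alpha_j-\kappa$, and the shapes of the transitions do not depend on $\theta$. Thus
\begin{equation}\label{mean}
\int_0^1\varphi(t,x,V(t,s,\theta))\,ds=\sum_{j=1}^q\alpha_j(t,\theta)\varphi(t,x,u_j(t))
+\kappa\psi(t,x),
\end{equation}
where $\psi$ is independent of $\theta$ and $\kappa$ and is locally bounded together with its
derivatives in~$x$.

Put $u_\theta(t)=V(t,\nu t,\theta)$. For fixed $\kappa$, the mapping
$\varphi(t,x,u_\theta(t))$ and each of its derivatives in $(x,\theta)$ are locally bounded
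uniformly in $\nu$. As $\nu\to\infty$ they converge weakly, as functions of $t$, to
\eqref{mean} and its derivatives. Solutions depend continuously on the right-hand side under
such convergence (see \cite{G} or \cite[Ch.~8]{AS}). Applied to the system for
$(x,\partial x/\partial\theta)$, this gives convergence in $C^1(B)$ to the mapping generated
by \eqref{mean}. It remains to let $\kappa\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Let $N\ge\max(w_n+1,2\ell+3)$ and $\tau\le\ep^N$. We work in the variables \eqref{scale},
where $I$ becomes $[-1,0]$. Since $f^0$ is triangular, the solutions of the limit system and
of its convexification exist on $[-1,0]$ and are uniformly bounded, provided that the
initial values are bounded and the controls take values in a fixed compact neighbourhood of
$K$. Since $f^\tau-f^0=O(\tau)$ with all derivatives on compact sets, the same is true for
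$f^\tau$. Also, $\eta$ is Lipschitz in $x$ with constant $C\tau^{-w_n}$. Hence
\begin{equation}\label{lip}
\text{a change of $x$ by $O(\tau^N)$ changes $\eta$ by $O(\ep^N)$.}
\end{equation}

Apply Proposition \ref{P2} to $\overline u(\sigma)=\wu(t_1+\tau\sigma)$, and put
$D=\Psi_0'(0)$ and $B=\{|\theta|\le\ep^{\ell+1}\}$. On $B$ we have
$\|D^{-1}\Psi_0'-\mathrm{Id}\|\le C\ep$. Replacing $f^0$ by $f^\tau$ in \eqref{model} changes
$\Psi_0'$ by at most $C\tau\ep^{-\ell}$, and so changes $D^{-1}\Psi_0'$ by at most $C\ep$.
Proposition \ref{P3} now gives a smooth family of controls $u_\theta$, $\theta\in B$, within
$\ep$ of $\wu$ and with the following property. If $\Psi(\theta)$ is the value $\eta(-1)$ for
the trajectory with control $u_\theta$ that ends at $z_1$, then
\begin{equation}\label{inv}
\|D^{-1}\Psi'(\theta)-\mathrm{Id}\|\le\tfrac12\quad(\theta\in B),\qquad|\Psi(0)|\le C.
\end{equation}
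It follows that, for continuous $\widetilde\Psi\colon B\to\R^n$ and $\zeta\in\R^n$,
\begin{equation}\label{cover}
\max_B|\widetilde\Psi-\Psi|\le\ep^{2\ell+2},\quad|\zeta-\Psi(0)|\le\ep^{2\ell+2}
\quad\Longrightarrow\quad\zeta\in\widetilde\Psi(B).
\end{equation}
Indeed, $|\theta-D^{-1}(\widetilde\Psi(\theta)-\zeta)|\le\ep^{\ell+1}/2+2\ep^{\ell+2}
\le\ep^{\ell+1}$ on $B$, so Brouwer's theorem applies.

We now define the test point by moving forward from $\Psi(0)$ with the \emph{reference}
control. Let $\eta^*$ solve
$$
\eta'=f^\tau(\sigma,\eta,\overline u(\sigma)),\qquad\eta(-1)=\Psi(0),
$$
and let $(t_1,y)$ be the point with coordinates $\sigma=0$, $\eta=\eta^*(0)$. Since
$|\eta^*|\le C$, we have $|y-x_1|\le C\tau$. The constants do not depend on $N$, so we may
assume that $N\ge C$.

Let a process satisfy \eqref{hit}, and let $\eta(\cdot)$ be its trajectory in the new
variables. By \eqref{lip}, $|\eta(0)-\eta^*(0)|\le C\ep^N$. The mappings $f^\tau$ are
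Lipschitz in $(\eta,u)$ on compact sets, uniformly in $\tau$. By Gronwall's inequality,
applied backwards, the trajectory remains in the chart and
\begin{equation}\label{close}
|\eta(-1)-\Psi(0)|\le C\ep^N\le C\ep^{2\ell+3}.
\end{equation}
By \eqref{cover}, $\eta(-1)=\Psi(\theta)$ for some $\theta\in B$. The control $u_\theta$
steers $x(t_1-\tau)$ to $x_1$, and this process is normal because $\Psi'(\theta)$ is
invertible by \eqref{inv}. This proves~(i).

To prove (ii), solve the perturbed equation backwards from the prescribed final point with
control $u_\theta$. The solution stays within $C\tau\le\ep$ of $x_1$, differs from the
unperturbed solution ending at $z_1$ by $O(\tau^N)$, and depends continuously on $\theta$. Let
$\widetilde\Psi(\theta)$ be its value at $\sigma=-1$, and let $\zeta$ correspond to the
prescribed initial point. By \eqref{lip} and \eqref{close}, the hypotheses of \eqref{cover}
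hold. So $\widetilde\Psi(\theta)=\zeta$ for some $\theta\in B$.
\end{proof}

\section{Application to local controllability}

Let $(\wx(\cdot),\wu(\cdot))$ be a process of \eqref{sys} on $[t_0,t_1]$, and put
$x_0=\wx(t_0)$, $x_1=\wx(t_1)$. A process on this interval is \emph{admissible} if
$x(t_0)=x_0$ and $x(t_1)=x_1$. Let $R(\ep)$ be the set of points $x(t_1)$ over all processes
with $x(t_0)=x_0$ and $\|u-\wu\|\le\ep$. For small $\ep$ these processes also satisfy
$\|x-\wx\|=O(\ep)$.

\begin{definition}\label{D1}
System \eqref{sys} is \emph{locally controllable} with respect to $(\wx,\wu)$ if
$x_1\in\operatorname{int}R(\ep)$ for every $\ep>0$.
\end{definition}

The following theorem is the main result of the paper. Recall that $U$ is open and connected.

\begin{theorem}\label{T2}
Suppose that $\varphi$ is analytic, or that it is of class $C^\infty$ and satisfies the Basic
Assumptions. Then the following are equivalent.
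\begin{itemize}
\item[(a)] The system is locally controllable with respect to $(\wx,\wu)$.
\item[(b)] For every $\ep>0$ the set $R(\ep)$ is dense in some neighbourhood of~$x_1$.
\item[(c)] For every $\ep>0$ there is a normal admissible process with $\|u-\wu\|\le\ep$.
\item[(d)] For every $\ep>0$ there is $\delta>0$ such that any perturbed system with
$|\widetilde\varphi-\varphi|\le\delta$ can be steered on $[t_0,t_1]$ from any point within
$\delta$ of $x_0$ to any point within $\delta$ of $x_1$ by a control with $\|u-\wu\|\le\ep$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly, (d) implies (a) and (a) implies (b).

Assume (c), and take a normal admissible process with $\|u-\wu\|\le\ep/2$. Choose
$v_1,\dots,v_n$ so that the end-point corresponding to $u+\sum\theta_iv_i$ has an invertible
derivative at $\theta=0$. On a small ball this mapping satisfies the first inequality in
\eqref{inv}, with $D$ its derivative at $0$. Perturbing $\varphi$ and $x_0$ changes it by
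$O(\delta)$. The argument for \eqref{cover} now gives~(d).

Assume (b) and the Basic Assumptions. Fix $\ep\le\min(\ep_0,1)$. The set $R(\ep^N)$ is dense
in a neighbourhood of $x_1$, which contains $y(\ep,\tau)$ for small $\tau$. So some process
starting at $x_0$, with $\|u-\wu\|\le\ep^N$, satisfies \eqref{hit}. Replace it on
$[t_1-\tau,t_1]$ by the process from Theorem \ref{T1}(i). This gives~(c).

It remains to show that (b) implies the rank condition when $\varphi$ is analytic. By Nagano's
theorem \cite{N}, $\R^{n+1}$ is partitioned into connected immersed manifolds whose tangent
spaces are the values of the Lie algebra generated by the $X_u$. System \eqref{sys} restricts
to each of them. By uniqueness, the graph of every trajectory lies in one of these manifolds
and solves the restricted system. In particular, all the graphs issuing from $(t_0,x_0)$ lie
in the manifold $\mathcal O$ that contains $z_1$. If the rank condition fails, then the section
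of $\mathcal O$ by $t=t_1$ is a manifold of dimension less than $n$, because $dt(X_u)=1$. By
continuous dependence for the restricted system, $R(\ep)$ lies in a compact embedded disc of
this section when $\ep$ is small. This contradicts~(b).
\end{proof}

In other words, local controllability fails precisely when \eqref{adj} has a nonzero solution
along \emph{every} admissible process in some neighbourhood of $(\wx,\wu)$. Since normal
processes are never isolated, it fails for each isolated admissible process. Further, (c) is
invariant under reversal of time. For analytic systems, therefore, varying the initial point,
the terminal point, or both gives the same notion of local controllability.

The failure of controllability is always of power size.

\begin{corollary}\label{C1}
Under the hypotheses of Theorem \ref{T2}, suppose that the system is not locally controllable.
Then there exist $\ep>0$ and $M\in\mathbb N$ such that, for all small $\rho>0$, the ball of
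radius $\rho$ about $x_1$ contains a ball of radius $\rho^M$ disjoint from $R(\ep)$.
\end{corollary}

\begin{proof}
If $\varphi$ is analytic and the rank condition fails, then $R(\ep)$ lies in a smooth disc of
dimension less than $n$, and the assertion is clear. Otherwise take $\ep_1\le\min(\ep_0,1)$
for which (c) fails. By Theorem \ref{T1}(i), for $\tau=\rho/(2N)$ the ball of radius $\tau^N$
about $y(\ep_1,\tau)$ is disjoint from $R(\ep_1^N)$. So $M=N+1$ will do.
\end{proof}

The next corollary shows that controllability with a H\"older estimate depends only on
finitely many derivatives of $\varphi$ along the process.

\begin{corollary}\label{C2}
Under the hypotheses of Theorem \ref{T2}, suppose that each $y$ near $x_1$ is reached from
$x_0$ by a control with $\|u_y-\wu\|\le c|y-x_1|^{1/k}$, where $c>0$ and $k\in\mathbb N$. Then
there is $M\in\mathbb N$ with the following property. Every perturbed system such that
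$$
|\widetilde\varphi(t,x,u)-\varphi(t,x,u)|=O\bigl((|x-\wx(t)|+|u-\wu(t)|)^M\bigr),
$$
uniformly for a.a.\ $t$, is locally controllable with respect to $(\wx,\wu)$, with the estimate
$\|u_y-\wu\|\le|y-x_1|^{1/M}$.
\end{corollary}

\begin{proof}
By the proof of Theorem \ref{T2}, the Basic Assumptions hold. Put $M=N(kN+1)+1$ and, for small
$\ep$, put $\tau=\ep^{kN+1}$. The original system reaches $y(\ep,\tau)$ by a process $(x,u)$
with $\|u-\wu\|\le c(N\tau)^{1/k}\le\ep^N$. Apply $u$ to the perturbed system up to time
$t_1-\tau$. We arrive at a distance $O(\ep^M)=o(\tau^N)$ from $x(t_1-\tau)$. In the region
described in Theorem \ref{T1}(ii) we also have $|\widetilde\varphi-\varphi|=O(\ep^M)$. Hence
the perturbed system reaches every point within $\ep^M$ of $x_1$ by a control within $\ep$
of~$\wu$.
\end{proof}

\medskip

We close the section with a comparison with earlier work. That (c) is sufficient is the
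classical linear test, used along a nearby process as in the return method \cite[Ch.~6]{C}.
Converse assertions are known when the time is not fixed. They go back to Sussmann's work on
normal reachability \cite{Su}; see Sontag \cite{So} for controllable linearizations and Grasse
\cite{Gr} for small-time local controllability. The familiar argument under the rank condition
is to reach a point from which the target is normally reachable, and then to add one more arc.
We use the same idea, but the added arc takes additional time, which is not available here.
This matters when $t_1$ is the first instant at which local controllability holds. In
Theorem~\ref{T1} the last arc is replaced instead, and the test point compensates in advance
for the time that it takes. Example~3 below shows that the obstacle is real. An analogue of
Corollary~\ref{C2} for small-time local controllability is due to Jafarpour~\cite{J}.

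On a fixed interval, the conditions of \cite{AM1}, \cite{AM2} and \cite{AM3} are sufficient
ones, of the first or second order. Arutyunov and Ja\'cimovi\'c \cite{AJ} obtained necessary
conditions and sufficient conditions of the second order for 2-normal processes. These papers
need less smoothness than we do, \cite{AM1} allows general end-point constraints, and their
conditions are checked along a single process. Theorem~\ref{T2} is not a finite test and does
not replace them. It shows that every sufficient condition for controllability in the sense of
Definition~\ref{D1}, whatever its order, is a condition for the existence of nearby normal
processes. The stability under perturbations, which is deduced in \cite{AM1} from second-order
hypotheses by Brouwer's theorem, is then automatic.

\section{Controllability in the strong sense. Examples}

In \cite{AM1} only the trajectories are required to be close. By analogy with the notion of a
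strong minimum, we use the following term.

\begin{definition}\label{D2}
Let $\wx(\cdot)$ be a continuous function with end-points $x_0$ and $x_1$. A system is
\emph{locally controllable in the strong sense} with respect to $\wx$ if, for every $\ep>0$,
the points $x(t_1)$ of its trajectories with $x(t_0)=x_0$ and $\|x-\wx\|\le\ep$ cover a
neighbourhood of~$x_1$.
\end{definition}

For a problem with fixed ends, the definition in \cite{AM1} varies the initial point as well.
The two positive results below hold for both definitions, with the same proofs. In the
examples the initial point is fixed.

Consider first the convexified system
\begin{equation}\label{conv}
\dot x=\sum_{j=1}^k\alpha_j(t)\varphi(t,x,u_j(t)),\qquad\alpha_j\ge0,\quad
\sum_{j=1}^k\alpha_j=1,\quad u_j(t)\in U,
\end{equation}
where $k\ge2$ and the control is $(\alpha,u_1,\dots,u_k)$.

\begin{corollary}\label{C3}
Let $\varphi$ be analytic. Suppose that \eqref{conv} is locally controllable, in the sense of
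Definition \ref{D1}, with respect to a process with trajectory $\wx$. Then \eqref{sys} is
locally controllable in the strong sense with respect to $\wx$. In particular, for every
continuous functional $f_0$ on $C([t_0,t_1],\R^n)$, the infimum of $f_0$ over the trajectories
of \eqref{sys} joining $x_0$ to $x_1$ is at most $f_0(\wx)$.
\end{corollary}

\begin{proof}
The substitution $\alpha_j=s_j^2/|s|^2$ makes \eqref{conv} an analytic system with the open
connected control set $(\R^k\setminus\{0\})\times U^k$. Take $s_j=\sqrt{\alpha_j}$. As the
square root is uniformly continuous, the new system is locally controllable. By
Theorem~\ref{T2} it has a normal admissible process whose trajectory is as close to $\wx$ as
we wish. Include this process in an $n$-parameter family whose end-point mapping has an
invertible derivative.

Divide $[t_0,t_1]$ into $\nu$ equal intervals $\Delta$, and on each of them use the controls
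$u_j$ in turn, for the times $\int_\Delta\alpha_j\,dt$. The resulting trajectories of
\eqref{sys} depend continuously on the parameters. By the approximation lemma \cite{G}, they
converge uniformly to those of the family as $\nu\to\infty$. The argument for \eqref{cover}
shows that, for large $\nu$, their end-points cover a neighbourhood of~$x_1$.
\end{proof}

That normality excludes a gap between a problem and its extension goes back to Warga \cite{W};
for higher-order conditions in impulsive problems see \cite{MPR}. In Corollary \ref{C3} the
hypothesis is local controllability itself.

\begin{theorem}\label{T3}
Let $U=\R^r$ and $\varphi=\varphi_0(t,x)+\sum_{i=1}^ru_i\varphi_i(t,x)$, where the $\varphi_i$
are analytic. Let $(\wx,\wu)$ be a process, and suppose that the Lie algebra generated by
$\varphi_1\partial_x,\dots,\varphi_r\partial_x$ has constant rank near $(t_1,x_1)$. Then the
system is locally controllable in the strong sense with respect to $\wx$ if and only if $\wx$
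is a uniform limit of trajectories of normal admissible processes.
\end{theorem}

\begin{proof}
Sufficiency is the linear test. Assume controllability. The rank condition holds at $z_1$,
since otherwise all the end-points would lie in a manifold of dimension less than $n$, as in
the proof of Theorem~\ref{T2}. By the Frobenius theorem, there are analytic coordinates
$(t,a,b)$ near $z_1=(t_1,0,0)$ in which the integral manifolds of the given Lie algebra are
the level sets of $(t,b)$. Along all trajectories in this chart,
\begin{equation}\label{red}
\dot b=F(t,b,a),
\end{equation}
with $F$ analytic. We regard $a$ as the control in \eqref{red}, with reference control
$\widehat a(\cdot)$ given by $\wx$.

System \eqref{red} satisfies the rank condition. Indeed, let $\mathcal H$ be the Lie algebra
generated by $\partial_t+F\partial_b$ and its derivatives in $a$. The module generated by
$\mathcal H$ and the coordinate fields $\partial_a$ is closed under brackets and contains all
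the $X_u$. So the values of $\mathcal H$ at $z_1$ span the $(t,b)$-space. These values are
limits of linear combinations of brackets of the fields $\partial_t+F(t,b,a)\partial_b$ with
constant values of~$a$.

Fix a small $\ep$ and apply Theorem \ref{T1} to \eqref{red}. For small $\tau$ there is a
process of \eqref{sys} from $x_0$ to the point $a=0$, $b=y(\ep,\tau)$, such that
$\|x-\wx\|\le\ep$ and $|a-\widehat a|\le\ep^N$ on $I=[t_1-\tau,t_1]$. By part (ii), each $b'$
with $|b'-b(t_1-\tau)|<\tau^N$ can be steered to $0$ in \eqref{red} by a control
$a_*(\cdot)$ with $|a_*|<2\ep$. Let $\Omega$ be the set of points $(a',b')$, at time
$t_1-\tau$, with such a $b'$ and $|a'|<2\ep$. It is an open set containing $x(t_1-\tau)$. (If
there are no coordinates $b$, take the reference process and $\Omega=\{|a'|<2\ep\}$.)

We claim that a dense subset of $\Omega$ can be joined to $z_1$ by trajectories of
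\eqref{sys} with $|a|<3\ep$. By the Rashevskii--Chow theorem \cite[Ch.~5]{AS}, two points of
the ball $|a|<3\ep$ in a level set of $(t,b)$ can be joined inside this ball along the fields
$\pm\varphi_i\partial_x$, $i\ge1$. Large controls reproduce such a motion as accurately and as
quickly as we wish. Go backwards from $z_1$, alternating such motions with short intervals
on which $u=0$. In this way $a(\cdot)$ can be made arbitrarily close to $a_*(\cdot)$ in
$L_1(I)$, with $a(t_1-\tau)$ arbitrarily close to $a'$. By \eqref{red}, $b(t_1-\tau)$ is then
close to $b'$. This proves the claim.

The rank condition holds near $z_1$. By (K), we can make our process normal by changing it on
a very short interval ending at $t_1-\tau$, keeping its value at $t_1-\tau$ in $\Omega$. The
nearby processes are normal too, and their values at $t_1-\tau$ fill an open set. By the
claim, one of them can be continued to $z_1$. The result is a normal admissible process with
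$\|x-\wx\|=O(\ep)$.
\end{proof}

We end with four examples. The first two concern the hypotheses of Theorem~\ref{T2}. The
other two show that Theorem \ref{T2} and Corollary \ref{C3} are false if Definition \ref{D1}
is replaced by Definition~\ref{D2}. In all of them the reference process is zero.

\medskip
{\bf Example 1}. \emph{For smooth systems the rank condition cannot be dropped.} Let
$$
\dot z=a(t)u,\qquad\dot\zeta=b(t)z^2,\qquad z,\zeta,u\in\mathbb C,\quad t\in[0,3].
$$
Here $a$ and $b$ are smooth real functions, $a=0$ on $[1,2]$, $b=0$ outside $[1,2]$, and
$\int_0^1a=\int_1^2b=\int_2^3a=1$. Then $\zeta(3)=z(1)^2$. A point $(y_1,y_2)$ is reached with
$u=\sqrt{y_2}$ on $[0,2]$ and $u=y_1-\sqrt{y_2}$ on $(2,3]$, so the system is locally
controllable. But $z(1)=0$ for every admissible process. Hence the derivative of $\zeta(3)$
vanishes, and no admissible process is normal.

\medskip
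{\bf Example 2}. \emph{The terminal point cannot be replaced by a submanifold.} Let
\begin{gather*}
\dot x_1=u,\quad\dot x_2=u^2,\quad\dot x_3=x_1^6,\qquad u\in\R,\quad t\in[0,1],\\
g(x)=\bigl(x_2-x_1^2-x_1^4,\ x_3+x_1(x_2-x_1^2)\bigr).
\end{gather*}
The Basic Assumptions hold, and $g$ is a submersion at $0$. With $\alpha=\int_0^1u\,dt$ and
$s=\int_0^1(u-\alpha)^2dt$ we have
$$
g(x(1))=(s-\alpha^4,\ x_3(1)+\alpha s),\qquad 0\le x_3(1)\le(|\alpha|+\sqrt s)^6.
$$
If $g(x(1))=0$, then $\alpha^5+O(\alpha^6)=0$. So $u=0$ is the only small control satisfying
this constraint, and the derivative of $u\mapsto g(x(1))$ vanishes at it.

Nevertheless, this mapping is open at $0$. Take $u=\alpha+\sqrt s\,\operatorname{sign}(2t-1)$
and fix a small $\delta>0$. For $|y_1|$ small compared with $\delta^4$, consider the curve
$s=y_1+\alpha^4\ge0$, $|\alpha|\le\delta$. On it the first component of $g(x(1))$ is $y_1$,
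and the second is close to $\pm\delta^5$ at $\alpha=\pm\delta$. If $y_1\ge0$, the curve is
connected. If $y_1<0$, it consists of two arcs ending at the controls $u=\pm|y_1|^{1/4}$,
where the second component takes the same value. In both cases the second component takes all
values in $[-\delta^5/2,\delta^5/2]$.

\medskip
{\bf Example 3}. \emph{Controllability in the strong sense with no normal admissible process.}
Let $c=3/10$, so that $1/4<c<1/\pi$, and consider the polynomial system
\begin{equation}\label{ex3}
\dot z=i(u_1+c\operatorname{Im}z)z+v,\qquad v=u_2^2,\qquad z\in\mathbb C,\quad
u\in(-1,1)^2,\quad t\in[0,\pi].
\end{equation}

We first show that each small $y=\rho e^{i\vartheta}$ is reached by a trajectory with
$\|z\|=\rho$. By the symmetry $(z,u_1)\mapsto(\overline z,-u_1)$, we may assume that
$0\le\vartheta\le\pi$. Allow, for the moment, the boundary values of the controls. With
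$u=(1,1)$ the circle $|z|=\rho$ is reached at time $\rho+O(\rho^2)$, at a point with argument
$\rho/2+O(\rho^2)$. With $u=(\pm1,0)$ the point moves along this circle with angular velocity
$\pm1+c\rho\sin\arg z$. Thus $y$ is reached in time at most
$$
\rho+\int_{\rho/2}^\pi\frac{d\omega}{1+c\rho\sin\omega}+O(\rho^2)
=\pi-\Bigl(2c-\frac12\Bigr)\rho+O(\rho^2)<\pi .
$$
The inequality persists if the value $1$ of the controls is replaced by a sufficiently close
smaller number. The spare time is spent at the origin before starting.

Next we show that if $|u_1|\le1$, $0\le v\le1$ and $z(0)=z(\pi)=0$, then $v=0$ almost
everywhere. Suppose that $m=\int_0^\pi v\,dt>0$. Let $\dot\psi=u_1+c\operatorname{Im}z$ and
$\psi(\pi/2)=0$. Then
$$
z(t)=e^{i\psi(t)}\int_0^tve^{-i\psi}\,ds,\qquad\int_0^\pi ve^{-i\psi}\,ds=0 .
$$
Hence $|z|\le m/2$ and $|\dot\psi|\le L:=1+cm/2<2$. It follows that
$\cos\psi(t)\ge\cos L(t-\pi/2)$, and the right-hand side decreases with $|t-\pi/2|$. Its
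integral against $v$ is therefore least when $v=1$ on the two end intervals of length $m/2$.
So
$$
0=\int_0^\pi v\cos\psi\,dt\ge2\int_{(\pi-m)/2}^{\pi/2}\cos Ls\,ds
=\frac4L\sin\frac{Lm}4\,\cos\Bigl(\frac\pi2\Bigl(1+\frac{cm}2\Bigr)
\Bigl(1-\frac m{2\pi}\Bigr)\Bigr).
$$
The last expression is positive because $c<1/\pi$, a contradiction.

Thus \eqref{ex3} is locally controllable in the strong sense, even with a linear estimate.
Yet $z=0$ and $u_2=0$ for all admissible processes, and $\varphi_u=0$ along each of them.

\medskip
{\bf Example 4}. \emph{Controllability in the strong sense does not pass from the convexified
system to the original one.} In \eqref{ex3} add two real variables and two controls
$u_3,u_4\in(-1/2,1/2)$, and change $v$ as follows:
$$
\dot a=u_3+u_4,\qquad\dot b=u_3,\qquad v=u_2^2+(1-u_2^2)\,u_3^2(a^2+u_4^2).
$$
Consider a trajectory from the origin with $|a|\le1$ and $z(\pi)=0$. Then $0\le v\le1$, so
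$v=0$ almost everywhere by Example~3. On the set where $u_3\ne0$ we therefore have $a=u_4=0$
almost everywhere. But $\dot a=0$ almost everywhere on $\{a=0\}$, so this set has measure
zero. Hence $b(\pi)=0$, and the system is not locally controllable in the strong sense.

In the convexified system, use on $[0,\pi/2]$ the two values $(u_3,u_4)=(\gamma,0)$ and
$(0,-\gamma)$ with equal weights. Then $a=0$ and $\dot b=\gamma/2$. On $(\pi/2,\pi]$ use
$(u_3,u_4)=(0,\gamma')$. In this way $(a(\pi),b(\pi))$ takes any small value. Throughout we
have $v=u_2^2$, so $z$ can be steered independently, as in Example~3. Hence the convexified
system is locally controllable in the strong sense.

\end{document}
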